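# The Price of Avoiding Hypercompression under Misspecification, and Codes That Pay No More

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model is wrong, its Bayesian and normalized maximum likelihood (NML) codes can *hypercompress*: they can be shorter, on average, than the code of the best distribution in the model. Grünwald and van Ommen proposed replacing them by *in-model* codes, for which this never happens. We determine what that costs. If some sampling distribution has two essentially different Kullback–Leibler projections on the model, every in-model code has worst-case redundancy at least $(\beta\sigma-o(1))\sqrt{n/\log n}$. Here $\sigma$ is the standard deviation of the log-likelihood ratio of the projections and $\beta=0.2801\ldots$ is Bernstein's constant. We construct a code that attains this bound, constant included, for finite models without triple ties. For compact models on a finite alphabet, the price is governed, in both directions, by the Bernstein condition of learning theory. For models with $N$ elements it grows like $N^{1/4}$, up to powers of $\log N$, until $N\approx\log^2n$.

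## 1 Introduction

**The Problem.** The Minimum Description Length (MDL) principle scores a model by how far the data can be compressed with its help. Grünwald and van Ommen (2017), henceforth GvO, pointed out a flaw in this interpretation. Under misspecification, the standard universal codes can beat every element of the model in expectation, so the model gets credit for regularities that none of its members captures. In Section 7.1 of the arXiv version they call for variants of the NML code that are guaranteed not to do this.

Such codes exist. The cumulative $R$-log-loss on which their SafeBayes algorithm is based is one. But the point of NML is its small redundancy, of order $\log n$ for a parametric model. We ask: *how small can the worst-case redundancy of a code be, if it may never be negative?*

**The Answer in the Simplest Case.** Take GvO's two-point Bernoulli model $\{0.2,0.8\}$. The NML code has redundancy at most $\log2$, but on fair coin tosses it hypercompresses by about $0.55\sqrt n$ nats. Adding this amount to all codelengths repairs it at a cost of order $\sqrt n$.

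Every code that predicts sequentially with elements of the model, possibly at random, also pays order $\sqrt n$. The reason is that the biases $\frac12\pm\frac1{4\sqrt n}$ cannot be told apart reliably, and each wrong choice costs order $n^{-1/2}$. Neither approach is optimal. The least possible worst-case redundancy is

$$
(\beta\log4+o(1))\sqrt{n/\log n}\;\approx\;0.388\sqrt{n/\log n},
$$

where $\beta$ is the constant that governs polynomial approximation of $|x|$.

**Ties Cause the Problem.** A fair coin is equally far from both elements of the model, so the optimal risk has a kink there. The expected length of an in-model code must follow this kink from above, and Kraft's inequality limits how sharply it can bend. This argument applies to any model with a tie, including the choice between two covariates in linear regression.

### 1.1 Overview of this Paper

Section 2 gives the setting and Section 3 describes the code. Section 4 states three theorems, on ties, on general compact models and on the number of elements. Section 5 explains the rates informally, and Section 6 discusses related work and open problems. The proofs are in the appendices.

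## 2 Preliminaries: In-Model Codes, NML, Functions of Exponential Type

### 2.1 Setting, Redundancy, In-Model Codes

The data $Z_i=(X_i,Y_i)\in\mathcal Z$ are i.i.d. $\sim P$. The model $\mathcal M=\{f_\theta:\theta\in\Theta\}$ consists of conditional densities of $Y$ given $X$. Put $\ell_\theta(z)=-\log f_\theta(y\mid x)$, with natural logarithms, and let $L_\theta$ be the sum of $\ell_\theta$ over a sample. Define

$$
\mathrm{risk}^*(P)=\inf_\theta \mathbf E_P\ell_\theta,\qquad e_P(\theta)=\mathbf E_P\ell_\theta-\mathrm{risk}^*(P),\qquad \sigma_P^2(\theta,\theta')=\mathrm{Var}_P(\ell_\theta-\ell_{\theta'}).
$$

We call $\theta$ *optimal* if $e_P(\theta)=0$. A *tie* is a $P$ with optimal $\theta,\theta'$ such that $\sigma_P(\theta,\theta')>0$.

A *code* is a function $L$ on $\mathcal Z^n$ satisfying Kraft's inequality $\int e^{-L(x^n,y^n)}dy^n\le1$ for all $x^n$. For finite alphabets the integral is a sum, so $L\ge0$. The *redundancy* is

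$$
\mathrm{RED}(L,P)=\mathbf E_PL-n\,\mathrm{risk}^*(P).
$$

A code is *in-model* on a class $\mathcal P$ if $\mathrm{RED}(L,P)\ge0$ for all $P\in\mathcal P$. We study

$$
R_n(\mathcal M)=\inf_{L\text{ in-model}}\ \sup_{P\in\mathcal P}\mathrm{RED}(L,P).
$$

Unless stated otherwise, $\mathcal P$ consists of all distributions on $\mathcal Z$. Adding a positive constant preserves Kraft's inequality, so every code $L$ satisfies

$$
R_n(\mathcal M)\le2\sup_P|\mathrm{RED}(L,P)|.\tag{1}
$$

### 2.2 The NML Code and the Bernstein Condition

Our upper bounds use the following assumption.

> **(A)** $\ell_\theta=\ell_0+\langle\theta,U\rangle$ for a function $\ell_0$, a statistic $U:\mathcal Z\to\mathbb R^d$ and a compact $\Theta\subset\mathbb R^d$. A constant $D>0$ bounds $\operatorname{diam}\Theta$ and all $|\ell_\theta-\ell_{\theta'}|$. Both $d$ and $\sup|U|$ are at most $n^{o(1)}$.

For finite $\mathcal Z$, a *compact model* is a compact set of strictly positive conditional mass functions. It satisfies (A) with $U(z)$ the indicator vector of $z$. A model with $N\le\log^2n$ elements and bounded density ratios satisfies (A) on any alphabet: take $U=(\ell_j-\ell_1)_{j\le N}$ and let $\Theta$ be the standard basis. All $o(1)$ terms below are uniform in $P$ and the data. The constants $c,C$ may change from line to line.

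Covering $\Theta$ by balls of radius $n^{-2}$ shows that

$$
L^0=\min_\theta L_\theta+c_n,\qquad c_n=1+d\log(1+2Dn^2)=n^{o(1)},
$$

is a code for every sample size $m\le n$, once $n$ is large. The NML code (Shtarkov, 1987) replaces $c_n$ by the smallest possible value. To bound its hypercompression, define

$$
w(h)=\sup\{h\,\sigma_P(\theta,\tilde\theta)-e_P(\theta)\ :\ P\in\mathcal P,\ \theta\in\Theta,\ \tilde\theta\text{ optimal for }P\}.
$$

Always $w(h)\le Dh$. For $1<\alpha\le2$, optimizing over $h$ shows that $w(h)=O(h^\alpha)$ is equivalent to the *Bernstein condition* $\sigma_P^2(\theta,\tilde\theta)\le C\,e_P(\theta)^{2-2/\alpha}$, uniformly in $P$.

Let $\xi$ be the standardized sum of the $U(Z_i)$, taken on the range of their covariance matrix, so that $\mathbf E|\xi|^2\le d$. By Cauchy–Schwarz, $L_{\tilde\theta}-L_\theta\le\sqrt m\,\sigma_P(\theta,\tilde\theta)|\xi|-m\,e_P(\theta)$. Hence, at sample size $m$,

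$$
-m\,\mathbf E\,w(|\xi|/\sqrt m)\le\mathrm{RED}(L^0,P)-c_n\le0.\tag{2}
$$

### 2.3 Functions of Exponential Type

For a compact, convex, symmetric $K\subset\mathbb R^d$, put $\|y\|_K=\max_{\omega\in K}\langle\omega,y\rangle$. A continuous function of polynomial growth has *type $K$* if its Fourier transform is supported in $K$. Equivalently, it extends to an entire function bounded by a polynomial times $e^{\|\operatorname{Im}z\|_K}$. For a $2\pi$-periodic $\psi$, let $\mathcal E_k(\psi)$ be its uniform distance to the trigonometric polynomials of degree at most $k$.

We use four classical facts (Achieser, 1956; Nikol'skii, 1975; DeVore and Lorentz, 1993; for F2 see Lubinsky, 2007).

- **F1.** If $G$ is bounded and of type $K$, then $|G(x+iy)|\le\|G\|_\infty e^{\|y\|_K}$ and $\|\partial_vG\|_\infty\le\|v\|_K\|G\|_\infty$. Types add under multiplication and intersect under convolution.
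- **F2 (Bernstein).** The minimum of $\sup_{x\in\mathbb R}\big||x|-G(x)\big|$ over $G$ of type $[-1,1]$ is attained and equals $\beta=0.2801\ldots$
- **F3 (Achieser).** If $G$ is $2\pi$-periodic, real on $\mathbb R$, and analytic with $|G|\le M$ on $|\operatorname{Im}z|<y$, then $\mathcal E_k(G)\le\frac8\pi Me^{-ky}$.
- **F4 (Stechkin).** For continuous $\psi$ and $0<h\le1/k$, we have $|\psi(h)+\psi(-h)-2\psi(0)|\le Ck^{-2}\sum_{j\le k}(j+1)\mathcal E_j(\psi)$, with $C$ absolute.

We also use Gaussian concentration: $\mathbf Ee^{G(V_0)}\le e^{\mathbf EG(V_0)+a^2/2}$ for $a$-Lipschitz $G$. Throughout, $V_0$ is a standard normal vector, and $W_0$ has density proportional to $(\sin(x/4)/x)^4$. Thus $W_0$ is symmetric, has finite variance, and its characteristic function is supported in $[-1,1]$.

## 3 The Corrected NML Code

The NML codelength evaluates a minimum of linear functions at a noisy point. We replace the minimum by a nearby entire function, and cancel the bias caused by the noise by adding imaginary noise with the same covariance. A short pilot sample estimates this covariance and identifies the competitive $\theta$.

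Fix $\gamma,\varepsilon>0$ with $\gamma+\varepsilon<\frac12$, and put

$$
n_0=\lceil n^{1-\varepsilon}\rceil,\qquad m=n-n_0,\qquad \lambda=n^{\gamma+\varepsilon-1/2},\qquad \rho=\sqrt{d/n_0}\,\log n .
$$

> **Algorithm 1: The corrected NML code.**
>
> 1. Encode the first $n_0$ outcomes (the pilot) with $L^0$. Let $\hat\mu,\hat\Sigma$ be the empirical mean and covariance of $U$ on the pilot, and let $\hat\theta$ minimize $\langle\theta,\hat\mu\rangle$.
> 2. Put $\Gamma=\hat\Sigma+\lambda^2I$, $b_\theta=\Gamma^{1/2}(\theta-\hat\theta)$ and $\mathcal A=\{\theta:\langle\theta-\hat\theta,\hat\mu\rangle\le\rho|b_\theta|\}$. Let $r=\max_{\mathcal A}|b_\theta|$, attained at $\theta'$. From now on all codelengths refer to the last $m$ outcomes.
> 3. If $r\le2D\lambda$, use the codelength $\min_{\mathcal A}L_\theta+c_n$.
> 4. Otherwise choose a *smoother* $F$ of $\varphi(x)=\min_{\mathcal A}\langle b_\theta/r,x\rangle$, and put
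> $$g(x)=\mathbf E\,F(x+iV),\qquad V\sim N(0,\Gamma^{-1/2}\hat\Sigma\Gamma^{-1/2}).$$
> Let $\hat\mu_1$ be the mean of $U$ on the last $m$ outcomes and $\hat x=\sqrt m\,\Gamma^{-1/2}\hat\mu_1$. Use the codelength
> $$\max\{L_{\hat\theta}+\sqrt m\,r\,g(\hat x),\ L_{\rm mix}\},$$
> where $L_{\rm mix}$ is the cumulative log-loss of $(f_{\hat\theta}+f_{\theta'})/2$.

Here a *smoother* is a real function $F$ of some type $K$ such that

$$
\operatorname{diam}K\le n^{o(1)},\qquad \|F-\varphi\|_\infty\le n^{o(1)},\qquad \mathbf E\,e^{\|V_0\|_K}\le n^{\gamma+o(1)}.\tag{3}
$$

The function $g$ is real because $V$ is symmetric. The maximum with $L_{\rm mix}$ ensures Kraft's inequality, so the algorithm defines a code $L$.

**Proposition 1.** *Assume (A). For every $P$ there is a set of "good" pilots on which $\mathcal A$ contains all optimal elements, and on which, for $\theta,\vartheta\in\mathcal A$,*

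$$
e_P(\theta)\le3\rho r,\qquad |b_\theta-b_\vartheta|^2=(1+o(1))\big(\sigma_P^2(\theta,\vartheta)+\lambda^2|\theta-\vartheta|^2\big).\tag{4}
$$

*Moreover, with $x_*=\sqrt m\,\Gamma^{-1/2}\mathbf E_PU$,*

$$
|\mathrm{RED}(L,P)|\le|\mathrm{RED}_{\rm pilot}|+\sup\sqrt m\,r\Big(|F(x_*)-\varphi(x_*)|+n^{-\varepsilon/2+o(1)}\Big)+n^{\gamma+\varepsilon+o(1)}.\tag{5}
$$

*The first term is the redundancy of Step 1. The supremum is over good pilots that reach Step 4, and is $0$ if there are none.*

## 4 Main Results

### 4.1 Ties: The Exact Price

**Theorem 1.**

*(a) Let $\mathcal M$ be any model. Let $P_0$ have a conditional density $f^*$ with $\mathbf E_{P_0}|\log f^*|<\infty$. Suppose $\theta_1,\theta_2$ are optimal for $P_0$, have integrable losses, and $\sigma=\sigma_{P_0}(\theta_1,\theta_2)\in(0,\infty)$. If $\mathcal P$ contains all $P$ with bounded $dP/dP_0$, then*

$$
R_n(\mathcal M)\ge(\beta\sigma-o(1))\sqrt{n/\log n}.
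$$

*(b) Let $\mathcal Z$ and $\mathcal M$ be finite, with positive densities, and suppose no $P$ has three optimal elements. Let $\sigma(\mathcal M)$ be the maximum of $\sigma_P(\theta,\theta')$ over all $P$ and all optimal $\theta,\theta'$. Then*

$$
R_n(\mathcal M)=(\beta\,\sigma(\mathcal M)+o(1))\sqrt{n/\log n}.
$$

**Example 1 [Bernoulli].** For $\{0.2,0.8\}$ the only tie is the fair coin, under which the log-likelihood ratio is $\pm\log4$. This gives the formula in the introduction.

**Example 2 [Variable Selection].** Let $\mathcal Z=[-1,1]^2\times[-3,3]$. Let $\mathcal M$ be the union of the two Gaussian linear models that use one covariate each, with coefficient in $[-2,2]$ and variance in $[\frac12,1]$. Under $P_0$, let $Y$ be the sum of both covariates and a noise term, all three independent and uniform on $[-1,1]$. Both $N(x_1,\frac23)$ and $N(x_2,\frac23)$ are optimal, so Theorem 1(a) applies. The upper bound of Theorem 2 below needs only (A), which holds here. Hence $R_n(\mathcal M)\asymp\sqrt{n/\log n}$.

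### 4.2 General Models: The Bernstein Condition Is Necessary and Sufficient

**Theorem 2.** *Let $\mathcal M$ be a compact model on a finite $\mathcal Z$, and let $1\le\alpha<2$. Then*

$$
R_n(\mathcal M)=O\big(n\,(n\log n)^{-\alpha/2}\big)\iff w(h)=O(h^\alpha)\quad(h\downarrow0),
$$

*and the same equivalence holds with $o$ in place of $O$. In particular, $R_n(\mathcal M)\asymp\sqrt{n/\log n}$ if $\mathcal M$ has a tie, and $R_n(\mathcal M)=o(\sqrt{n/\log n})$ otherwise. If $w(h)=O(h^2)$, the NML code plus a constant is in-model, and $R_n(\mathcal M)=O(\log n)$.*

**Example 3 [All Exponents Occur].** Take three outcomes and $q>2$. For $t$ in a small interval around $0$, give the first two outcomes the losses $2\pm t+|t|^q$, and the third the remaining probability. Each of the three losses has second derivative at least $c|t|^{q-2}$. Hence $e_P(t)\ge c|t-\tilde t|^q$, while $\sigma_P(t,\tilde t)\le C|t-\tilde t|$. Both bounds are tight at $P=(\frac12,\frac12,0)$, so $w(h)\asymp h^{q/(q-1)}$.

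### 4.3 Many Elements: A Fourth-Root Law

Let $R_n(N)$ be the supremum of $R_n(\mathcal M)$ over all finite alphabets and all models with at most $N$ positive densities whose ratios are at most $4$.

**Theorem 3.** *Put $\Psi=\sqrt n\,\min\{1,N^{1/4}/\sqrt{\log n}\}$. There are absolute constants $c,C>0$ such that, for all large $n$ and all $2\le N\le e^n$,*

$$
c\,(\log N)^{-3/2}\,\Psi\le R_n(N)\le C\,(\log N)^{3/2}\,\Psi .
$$

*Moreover, for each fixed $\kappa>0$, $R_n(N)\asymp\sqrt{n\log N}$ uniformly over $(\log n)^{2+\kappa}\le N\le e^n$.*

### 4.4 Executive Summary

Under the strongest Bernstein condition, avoiding hypercompression costs a constant. A single tie raises the cost to order $\sqrt{n/\log n}$. The saving over $\sqrt n$ shrinks as the model grows, and is gone just beyond $\log^2n$ elements. From there on, the $R$-log-loss of generalized Bayes, with a uniform prior and learning rate of order $\sqrt{(\log N)/n}$, has the optimal worst-case order among *all* in-model codes.

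## 5 The Rates Explained

This section is heuristic, and the proofs do not depend on it.

**Why $\sqrt{\log n}$?** Measure deviations from a tie in standard errors, and codelengths in units of $\sqrt n$. Taking expectations damps an oscillation of frequency $\omega$ by $e^{-\omega^2/2}$. At a tie, the mixture of the tied elements beats both by order $n$ nats. A code can therefore oscillate with amplitude up to order $\sqrt n$ in our units, and Kraft's inequality allows no more. Frequencies up to $\sqrt{\log n}$ survive, and by F2 they approximate a kink with error proportional to $\beta/\sqrt{\log n}$. So the superiority of mixtures, which GvO identified as the source of hypercompression, also provides the room to correct it.

**Why $N^{1/4}$?** To follow a minimum of $N$ risks with accuracy $\delta$, the expected codelength must detect whether at least one risk has dropped by $\delta$. A polynomial that approximates this OR has degree of order $\sqrt N$. Each factor needs frequency $1/\delta$, so the squared frequency is about $\sqrt N/\delta^2$. This may not exceed $\log n$.

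## 6 Discussion, Open Problems and Conclusion

GvO's requirement is incompatible with logarithmic worst-case redundancy for any model with a tie. We regard this lower bound as the main message for MDL. The matching codes show that it cannot be improved. Their lengths fluctuate heavily near ties, however, and we do not recommend them for model selection.

### 6.1 Related Work I: Learning Theory and MDL

Work on misspecified universal coding bounds the redundancy from above and allows it to be negative (Barron, 1998; Vituri and Feder, 2026). The closest result on staying inside the model is by Grünwald and Kotłowski (2010). They show that, for one-parameter exponential families, sequential plug-in codes can pay a larger constant in front of $\log n$. Our lower bounds apply to every code that does not hypercompress, sequential or not.

Sequential in-model prediction achieves regret $O(\sqrt{n\log N})$ (Cesa-Bianchi and Lugosi, 2006). Under the Bernstein condition it achieves order $n^{1-\alpha/2}$, up to logarithmic factors (Koolen et al., 2016). The link between multiple minimizers and slow learning is also known (Mendelson, 2008; van Erven et al., 2015). Theorem 2 goes below $n^{1-\alpha/2}$ by a factor $(\log n)^{\alpha/2}$, and proves the condition necessary even for codes that never select an element.

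### 6.2 Related Work II: Bias Reduction and Approximation

An in-model code is a conservatively biased estimator of the optimal risk. That removing such bias inflates the variance was shown by Doss and Sethuraman (1989) and Hirano and Porter (2012). Fixed-order bootstrap corrections leave a bias of order $n^{-1/2}$ at a kink (Jiao et al., 2017). Lorentz (1963) obtained the rate $n^{-\alpha/2}$ for polynomials with nonnegative Bernstein coefficients, and Holtz et al. (2011) showed that his converse fails. Our problem has no variance constraint, and the lower bounds use only Kraft's inequality.

Several tools are borrowed. Imaginary noise appears in Stefanski (1989). Smooth approximation and moment matching for nonsmooth functionals come from Lepski et al. (1999) and Cai and Low (2011), who also met Bernstein's constant. The passage from $n$ to $n\log n$ is familiar from entropy estimation (Jiao et al., 2015; Wu and Yang, 2016). The use of Chebyshev polynomials and Markov's inequality for OR is due to Nisan and Szegedy (1994).

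### 6.3 Future Work and Open Problems

1. Theorem 3 leaves a gap of powers of $\log N$ when $N\le(\log n)^{2+o(1)}$.
2. We do not know the exact constant for triple ties.
3. Our upper bounds need bounded losses. They do not cover GvO's regression model with infinitely many covariates.

## A The Corrected Code (Proof of Proposition 1)

**Good samples.** Let $\mu,\Sigma$ be the true mean and covariance of $U$, and put $\Gamma_*=\Sigma+\lambda^2I$. The coordinates of $\Gamma_*^{-1/2}(U-\mu)$ have variance at most $1$ and are bounded by $n^{o(1)}/\lambda$. Also $\lambda\sqrt{n_0}\ge n^{\gamma+\varepsilon/2}$. Apply Bernstein's inequality to these coordinates and their pairwise products. With probability at least $1-n^{-3}$, the empirical mean $\mu'$ and covariance $\Sigma'$ of either part of the sample satisfy

$$
|\Gamma_*^{-1/2}(\mu'-\mu)|\le\rho/2,\qquad\|\Gamma_*^{-1/2}(\Sigma'-\Sigma)\Gamma_*^{-1/2}\|\le n^{-\gamma-\varepsilon/2+o(1)}.\tag{6}
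$$

Call such a part *good*. For a good pilot, $\Gamma=(1+o(1))\Gamma_*$ as quadratic forms, which is the second claim in (4). It also follows that (6) holds with $\Gamma$ and $\rho$ in place of $\Gamma_*$ and $\rho/2$.

Thus $|\langle\theta-\hat\theta,\hat\mu-\mu\rangle|\le\rho|b_\theta|$ for all $\theta$, so every optimal element lies in $\mathcal A$. For $\theta\in\mathcal A$ we get $-\rho r\le\langle\theta-\hat\theta,\mu\rangle\le2\rho r$, which proves the first claim in (4). If the second part is good too, then

$$
|\langle\theta-\hat\theta,\hat\mu_1\rangle|\le3\rho r\qquad(\theta\in\mathcal A).\tag{7}
$$

Condition on a good pilot. Reading $r\varphi$ as $0$ when $r=0$, we have

$$
m\,\mathrm{risk}^*(P)=\mathbf EL_{\hat\theta}+\sqrt m\,r\varphi(x_*),\qquad\min_{\mathcal A}L_\theta=L_{\hat\theta}+\sqrt m\,r\varphi(\hat x).\tag{8}
$$

Now $\varphi$ is $1$-Lipschitz and $\mathbf E|\hat x-x_*|^2\le2d$. So the redundancy of Step 3 is at most $2D\lambda\sqrt{2dm}+c_n\le n^{\gamma+\varepsilon+o(1)}$ in absolute value. It remains to treat Step 4.

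**The size of $g$.** Let $\varphi_0=\mathbf E\varphi(\cdot+W)$, where $W$ has i.i.d. coordinates distributed as $W_0$. Then $\varphi_0$ is $1$-Lipschitz, of type $[-1,1]^d$, and within $C\sqrt d$ of $\varphi$. Applying F1 to $F-\varphi_0$ gives $\|\nabla F\|_\infty\le n^{o(1)}$. By F1 again, the derivatives of $F$ of orders one to three at $x+iy$ are at most $n^{o(1)}e^{\|y\|_K}$.

The covariance $S$ of $V$ is at most $I$, so Jensen's inequality gives $\mathbf Ee^{\|V\|_K}\le\mathbf Ee^{\|V_0\|_K}$. By (3), the derivatives of $g$ of orders one to three are at most $n^{\gamma+o(1)}$. Integrating

$$
\tfrac{d}{dt}\mathbf EF(x+i\sqrt t\,V)=-\tfrac12\mathbf E\operatorname{tr}\big(S\,\nabla^2F(x+i\sqrt t\,V)\big)
$$

over $[0,1]$ bounds $g-F$ in the same way. Hence, for every pilot,

$$
\|g-\varphi\|_\infty\le n^{\gamma+o(1)}.\tag{9}
$$

**The mean of $g$.** Let $V'$ be an independent copy of $V$. The law of $V'+iV$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives $\mathbf Eg(x_*+V')=F(x_*)$.

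Write $\hat x-x_*=m^{-1/2}\sum_i\xi_i$, where the $\xi_i$ are i.i.d. and centered, with $|\xi_i|\le n^{o(1)}/\lambda$ and $\mathbf E|\xi_i|^2\le2d$. Replace them one at a time by $N(0,S)$ vectors, and expand $g$ to second order (Lindeberg's method). By (6),

$$
|\mathbf Eg(\hat x)-F(x_*)|\le n^{\gamma+o(1)}\Big(n^{-\gamma-\varepsilon/2}+\frac1{\lambda\sqrt m}\Big)\le n^{-\varepsilon/2+o(1)}.\tag{10}
$$

**The maximum is rarely needed.** Suppose both parts are good, and let $a_i=(\ell_{\theta'}-\ell_{\hat\theta})(Z_i)$. An empirical second moment is at least the empirical variance. So (6) and $r>2D\lambda$ give

$$
\sum a_i^2\ge m\big((1-o(1))r^2-\lambda^2D^2\big)\ge mr^2/2.
$$

Using $|a_i|\le D$ and (7),

$$
L_{\rm mix}-L_{\hat\theta}=\sum\big(a_i/2-\log\cosh(a_i/2)\big)\le\tfrac32m\rho r-c\,mr^2 .
$$

By (7)–(9), on the other hand, $\sqrt m\,r\,g(\hat x)\ge-3m\rho r-\sqrt m\,r\,n^{\gamma+o(1)}$. Both $\rho$ and $n^{\gamma-1/2+o(1)}$ are $o(\lambda)$, hence $o(r)$. So the maximum in Step 4 equals its first argument.

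Finally, by (8) and (9), the second codelength always lies within $n^{1+o(1)}$ of $L_{\hat\theta}$. Samples that are not good therefore contribute $o(1)$. Together with (8) and (10) this proves (5). ∎

## B Upper Bounds

In B.1 and B.2 we write $\tau=\sqrt{2\gamma\log n}$.

### B.1 Sufficiency in Theorem 2

Suppose $w(h)=O(h^\alpha)$. Since $w(h)\le Dh$, we have $w(h)\le Ch^\alpha$ for all $h>0$. If $\alpha=2$, then (2) bounds the hypercompression of NML by $Cd$, which proves the last claim of the theorem.

For $\alpha<2$, take $\gamma=\varepsilon=(2-\alpha)/8$. Let $F=\mathbf E\varphi(\cdot+W)$, where $W$ has i.i.d. coordinates distributed as $\sqrt d\,W_0/\tau$. This $F$ has as its type the ball of radius $\tau$, and $\mathbf Ee^{\tau|V_0|}\le e^{\tau\sqrt d+\tau^2/2}$. So it is a smoother.

Fix a good pilot and an optimal $\tilde\theta$. By concavity of $\varphi$, $\mathbf EW=0$ and (4),

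$$
\begin{aligned}
0\le\sqrt m\,r\,(\varphi-F)(x_*)&\le\mathbf E\max_{\theta\in\mathcal A}\big(\sqrt m\,|b_\theta-b_{\tilde\theta}|\,|W|-m\,e_P(\theta)\big)\\
&\le m\,\mathbf E\,w(2|W|/\sqrt m)+C\lambda\sqrt m .
\end{aligned}
$$

The law of $\tau W$ is fixed and has finite variance. So the first term on the right is $O(n(n\log n)^{-\alpha/2})$. If $w(h)=o(h^\alpha)$, dominated convergence turns this $O$ into $o$.

For $\theta\in\mathcal A$, the definition of $w(24\rho)$ and (4) give $\sigma_P(\theta,\tilde\theta)\le r/8+C\rho^{\alpha-1}$. Hence

$$
r\le2\max_{\mathcal A}|b_\theta-b_{\tilde\theta}|\le r/2+C(\rho^{\alpha-1}+\lambda).
$$

By (2), the pilot contributes $O(n_0^{1-\alpha/2}+\log n)$. All remaining terms in (5) thus total at most

$$
n^{(1-\varepsilon)(1-\alpha/2)+o(1)}+n^{\gamma+\varepsilon+o(1)},
$$

which is smaller than $n^{1-\alpha/2}$ by a power of $n$. Now apply (1). ∎

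### B.2 Theorem 1(b)

The lower bound is part (a). For the upper bound, (4) shows that on a good pilot all elements of $\mathcal A$ have excess risk $o(1)$. By compactness of the simplex, for large $n$ such a pilot reaches Step 4 only with $|\mathcal A|=2$ and $r\le\sigma(\mathcal M)+o(1)$.

When $|\mathcal A|=2$ we have $\varphi(x)=(t-|t|)/2$, with $t=\langle b_{\theta'}/r,x\rangle$. Take

$$
F(x)=t/2-G(\tau t)/(2\tau),
$$

where $G$ is the minimizer in F2. The error is $\beta/(2\tau)$. The type $K$ is a segment of half-length $\tau$, so $\mathbf Ee^{\|V_0\|_K}\le2n^\gamma$. For larger $\mathcal A$, use the smoother of B.1. By (1), (2) and (5),

$$
R_n(\mathcal M)\le(\beta\sigma(\mathcal M)+o(1))\sqrt{n/(2\gamma\log n)}.
$$

Let $\gamma\uparrow\frac12$, choosing $\varepsilon<\frac12-\gamma$. ∎

### B.3 Theorem 3

We first state a lemma, whose proof follows its application.

**Lemma 1.** *Let $v_1,\dots,v_N$ lie in the unit ball of $\mathbb R^N$, and let $\delta>0$. There is an $F$ with $|F(x)-\max_j\langle v_j,x\rangle|\le C\delta$ for all $x$, and of type*

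$$
K=\Big\{\omega=\sum_ja_jv_j:\ \sum_j|a_j|\le A,\ \max_j|\langle v_j,\omega\rangle|\le B\Big\},
$$

*where $A=C\sqrt N(\log N)^2/\delta$ and $B=C(\log N)/\delta$.*

By Hoeffding's lemma, the code $\min_jL_j+\log N$ has redundancy between $-C\sqrt{n\log N}$ and $\log N$. Hence $R_n(N)\le C\sqrt{n\log N}$.

Put $\delta=C_1N^{1/4}(\log N)^{3/2}/\sqrt{\log n}$. The bound just given suffices if $N\ge\log^2n$ or $\delta\ge\sqrt{\log N}$. Assume that neither holds, so that (A) is satisfied with $d=N$.

Apply Lemma 1 to the vectors $-b_\theta/r$, $\theta\in\mathcal A$, repeated if necessary, and negate the result. For $\omega\in K$ we have $|\omega|^2=\sum a_j\langle v_j,\omega\rangle\le AB$, so $\|\cdot\|_K$ is $\sqrt{AB}$-Lipschitz. Also $\|y\|_K\le A\max_j|\langle v_j,y\rangle|$. Therefore

$$
\log\mathbf Ee^{\|V_0\|_K}\le A\sqrt{2\log2N}+AB/2\le C\sqrt N(\log N)^3/\delta^2\le\tfrac18\log n
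$$

if $C_1$ is large. We thus have a smoother for $\gamma=\varepsilon=\frac18$. Since $r\le C$, (1) and (5) give $R_n(\mathcal M)\le C\sqrt n\,\delta$, uniformly in the model and the alphabet. ∎

**Proof of Lemma 1.** By scaling we may take $\delta=1$.

*Step 1: a threshold test.* Let $a$ be the distribution function of the density proportional to $(\sin x/x)^{2k}$, with $k=\lceil C\log N\rceil$. It has type $[-2k,2k]$. Moreover $a\ge\frac12$ on $[0,\infty)$ and $a\le N^{-10}$ on $(-\infty,-2]$. With $T_l$ the Chebyshev polynomial of degree $l=\lceil2\sqrt N\log N\rceil$, put

$$
p(s)=1-\frac{T_l(1+(1-2s)/N)^2}{T_l(1+1/N)^2}.
$$

Then $0\le p\le1$ on $[0,N]$, $p(0)=0$, and $p\ge1-4N^{-4}$ on $[\frac12,N]$. Markov's inequality for polynomials gives $|p'|\le C\log^2N$ on $[0,N]$.

For $y\in\mathbb R^N$ let $Q_u(y)=p(\sum_ja(y_j-u))\in[0,1]$. This is within $CN^{-4}$ of $\mathbf 1\{u\le\max y\}$, unless $0<u-\max y<2$. As a function of $y$, its type is an $\ell_1$-ball of radius $4kl$.

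*Step 2: integrating over thresholds.* Let $M=\max_j(y_j+W_j')$, with $W'_j$ i.i.d. as $\sqrt N\,W_0$. Then $\mathbf E(M-\max y)^2\le CN^2$. Define

$$
\begin{aligned}
H(y)&=\mathbf E\Big[M-N^2+\int_{M-N^2}^{M+N^2}Q_u(y)\,du\Big]\\
&=\mathbf EM-N^2+\int\Pr(|M-u|\le N^2)\,Q_u(y)\,du .
\end{aligned}
$$

With the exact indicator in place of $Q_u$, the bracket is $\max y$ clipped to $[M-N^2,M+N^2]$. The expected clipping error is at most $\mathbf E(M-\max y)^2/N^2\le C$. Restoring $Q_u$ costs at most $2+CN^{-2}$. So $|H(y)-\max y|\le C$.

As functions of $y$, both $\mathbf EM$ and $\Pr(|M-u|\le N^2)$ have type $[-N^{-1/2},N^{-1/2}]^N$. The integral over $u$ converges boundedly. Hence the type of $H$ is an $\ell_1$-ball of radius $4kl+\sqrt N\le A$.

*Step 3: the second constraint.* Write $\|\omega\|_v=\max_j|\langle v_j,\omega\rangle|$. Let $q_0$ be the square root of the $N(0,(\log N)I)$ density. Let $\chi(\omega)$ be $2-\|\omega\|_v/(5\log N)$ clipped to $[0,1]$, and put $q=\chi q_0$. A union bound gives $\|q-q_0\|_2^2\le N^{-10}$, and directly $\|\nabla q\|_2^2\le CN$.

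Let $W$ have density proportional to the squared modulus of the Fourier transform of $q$. Its characteristic function is a multiple of $q*q$, so it vanishes when $\|\omega\|_v>20\log N$. By Plancherel's theorem, $\mathbf E|W|^2\le CN$, and the law of $W$ is within total variation distance $CN^{-5}$ of $N(0,I/(4\log N))$. A maximal coupling and Cauchy–Schwarz now give $\mathbf E\|W\|_v\le C$. Hence

$$
F(x)=\mathbf E\,H\big((\langle v_j,x+W\rangle)_{j\le N}\big)
$$

has the required accuracy and type. ∎

## C Lower Bounds

### C.1 Theorem 1(a) and Necessity in Theorem 2

Given $P_0$, let $u$ be bounded with $\mathbf E_{P_0}u=0$ and $\mathbf E_{P_0}u^2=1$. Put

$$
\frac{dP_t}{dP_0}=(\cos t+u\sin t)^2=1+u\sin2t+(u^2-1)\sin^2t,\qquad\psi(t)=\mathrm{risk}^*(P_t).
$$

**Lemma 2.** *In the setting of Theorem 1(a) or Theorem 2, $\mathrm{risk}^*$ is bounded on $\{P:dP/dP_0\le B\}$ for each $B$. Whenever $R_n(\mathcal M)\le n$,*

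$$
\mathcal E_k(\psi)\le\frac{R_n(\mathcal M)}{2n}+Ce^{-k^2/(8n)}\qquad\text{for all }k\ge1 .
$$

*Here $C$ does not depend on $n$ or $k$. In the setting of Theorem 2 it depends only on $\mathcal M$.*

**Proof of Theorem 1(a).** The function $(a,b)\mapsto\mathrm{risk}^*((1+au+b(u^2-1))P_0)$ is finite and concave near $0$. It is therefore locally Lipschitz and has directional derivatives. So

$$
\psi(t)=\psi(0)+a_1t-a_2|t|+o(|t|)
$$

for some $a_1,a_2$. Comparing with $\psi(t)\le\min_j\mathbf E_{P_t}\ell_{\theta_j}$ gives $a_2\ge|\mathbf E_{P_0}u(\ell_{\theta_1}-\ell_{\theta_2})|$.

We claim that $\liminf_k k\,\mathcal E_k(\psi)\ge\beta a_2$. Suppose that $k\|\psi-p_k\|_\infty\le b$ along a subsequence, with $p_k$ a real trigonometric polynomial of degree at most $k$. The functions $G_k(x)=k(p_k(x/k)-\psi(0))$ have type $[-1,1]$, and $|G_k(x)|\le b+C|x|$ on $\mathbb R$.

The maximum principle, applied to $G_k(z)e^{\pm iz}/(z\pm i)$ in the two half-planes, gives $|G_k(z)|\le C(1+|z|)e^{|\operatorname{Im}z|}$. By Montel's theorem a subsequence converges to some $G$ of type $[-1,1]$ with $\big|G(x)-a_1x+a_2|x|\big|\le b$ on $\mathbb R$. By F2, $b\ge\beta a_2$, which proves the claim.

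Fix $\eta>0$ and apply Lemma 2 with $k=\lceil2(1+\eta)\sqrt{n\log n}\rceil$. The exponential term is at most $Cn^{-(1+\eta)^2/2}=o(1/k)$. Thus

$$
R_n(\mathcal M)\ge\Big(\frac{\beta a_2}{1+\eta}-o(1)\Big)\sqrt{\frac n{\log n}},
$$

which also holds trivially when $R_n(\mathcal M)>n$. Let $\eta\downarrow0$, and let $u$ approach $(\ell_{\theta_1}-\ell_{\theta_2})/\sigma$ in $L^2(P_0)$. ∎

**Proof of necessity in Theorem 2.** Apply Lemma 2 with $n=\lfloor k^2/(16\log k)\rfloor$. Then $n\log n\asymp k^2$ and the exponential term is at most $Ck^{-2}$. So $\mathcal E_k(\psi)=O(k^{-\alpha})$, uniformly in $P_0$ and $u$. Since $\alpha<2$, F4 gives $|\psi(h)+\psi(-h)-2\psi(0)|=O(h^\alpha)$, again uniformly.

Let $\tilde\theta$ be optimal for $P_0$, let $\sigma_{P_0}(\theta,\tilde\theta)>0$, and take for $u$ the standardization of $\ell_\theta-\ell_{\tilde\theta}$. Then

$$
\begin{aligned}
\psi(h)+\psi(-h)-2\psi(0)&\le\mathbf E_{P_h}\ell_{\tilde\theta}+\mathbf E_{P_{-h}}\ell_\theta-2\mathbf E_{P_0}\ell_{\tilde\theta}\\
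&=e_{P_0}(\theta)-\sigma_{P_0}(\theta,\tilde\theta)\sin2h+O(h^2).
\end{aligned}
$$

The $O(h^2)$ is uniform because the losses are bounded and $\mathbf E_{P_0}|u^2-1|\le2$. Hence $w(\sin2h)=O(h^\alpha)$. The same argument works with $o$.

Finally, by compactness, $w(h)/h$ converges as $h\downarrow0$ to the largest $\sigma_P(\theta,\tilde\theta)$ over pairs of optimal elements. So $w(h)=o(h)$ exactly when there is no tie. With B.1 and Theorem 1(a), this completes the proof. ∎

**Proof of Lemma 2.** Let $dQ/dP_0\le B$, and let $L$ be any code. Kraft's inequality gives $\mathbf E_Q\exp(-L-\sum_i\log f^*(Y_i\mid X_i))\le B^n$. By Jensen's inequality, the negative part of $L$ satisfies

$$
\mathbf E_QL^-\le\log(1+B^n)+nB\,\mathbf E_{P_0}|\log f^*|.
$$

For $n=1$ this bounds $\mathrm{risk}^*(Q)$ from below, and any element with integrable loss bounds it from above.

Now let $L$ be in-model with worst-case redundancy $R\le2n$. Then $\mathbf E_Q|L|\le Cn$. In the setting of Theorem 2 we have $L\ge0$, so this $C$ depends only on $\mathcal M$. Define

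$$
G(\zeta)=\frac1n\,\mathbf E_{P_0}\Big[L\prod_{i=1}^n(\cos\zeta+u(Z_i)\sin\zeta)^2\Big].
$$

For real $t$ we have $0\le G(t)-\psi(t)\le R/n$. For $\zeta=t+iy$,

$$
\mathbf E_{P_0}|\cos\zeta+u\sin\zeta|^2=|\cos\zeta|^2+|\sin\zeta|^2=\cosh2y .
$$

So $|\cos\zeta+u\sin\zeta|^2/\cosh2y$ is the density of a distribution $Q$, and by Cauchy–Schwarz it is at most $1+u^2$. Therefore

$$
|G(\zeta)|\le(\cosh2y)^n\,\mathbf E_Q|L|/n\le Ce^{2ny^2}.
$$

F3 with $y=k/(4n)$ gives $\mathcal E_k(G)\le Ce^{-k^2/(8n)}$. Since $\|G-R/(2n)-\psi\|_\infty\le R/(2n)$, the lemma follows on letting $R\downarrow R_n(\mathcal M)$. ∎

### C.2 Theorem 3

For bounded $N$ the lower bound follows from Example 1, so let $N$ be large. Write $\Lambda=\log N$ and $\tau=\sqrt{2\log n}$.

Let $X\in\{\pm1\}^N$ and $Y\in\{\pm1\}$, and let $f_j$ give probability $0.8$ to $Y=X_j$. Then $\ell_j=\log2.5-X_jY\log2$. For $x\in\mathbb R^N$, let $P_x$ make $Y,X_1Y,\dots,X_NY$ independent, with $Y$ uniform and $\mathbf EX_jY=\sin(x_j/\sqrt n)$.

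Let $L$ be in-model, with worst-case redundancy $\delta\sqrt n\log2$. We may assume this is at most $n\log4$, which $L_1$ achieves. Put

$$
\Phi(x)=\frac{n\log2.5-\mathbf E_{P_x}L}{\sqrt n\log2},\qquad\phi(x)=\max_j\sqrt n\sin(x_j/\sqrt n),
$$

so that $\phi-\delta\le\Phi\le\phi$. Choose $0<s\le\sqrt\Lambda$ and $1\le a\le\Lambda/4$, and set

$$
k=\lceil4\Lambda\rceil,\qquad\Delta=\frac{sa^2}{4k^2},\qquad J=\big\lceil(\tau s/\Lambda)^2\big\rceil .
$$

We will show that

$$
\delta\le\Delta/8\quad\Longrightarrow\quad J^2\ge Ne^{-2a}/20.\tag{11}
$$

**Step 1: complex growth.** We have $|1+\sin\zeta|+|1-\sin\zeta|=2\cosh(\operatorname{Im}\zeta)$ and $L\ge0$. Renormalizing as in Lemma 2 shows that the entire function $\Phi$ satisfies

$$
|\Phi(x+iy)|\le C\sqrt n\,e^{|y|^2/2}\le e^{(\tau^2+|y|^2)/2}.
$$

Let $\|x\|_\infty\le s$ and $y\ne0$. Since $\delta\le s$, the function $\Phi(x+\zeta y/|y|)/(\zeta+is)$ is bounded by $3$ for real $\zeta$. It is bounded by $3e^{\tau^2}$ for $\operatorname{Im}\zeta=\tau$. Using the three-lines theorem when $|y|\le\tau$, and the previous display otherwise, we get

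$$
|\Phi(x+iy)|\le3(s+|y|)\,e^{\tau|y|+|y|^2}.\tag{12}
$$

**Step 2: two priors.** Let $0=u_0>\dots>u_k=-s/4$ be the Chebyshev extremal points of $[-s/4,0]$. Lagrange's formula gives $p(\Delta)=\sum c_ip(u_i)$ for all polynomials $p$ of degree at most $k$. The $c_i$ alternate in sign and sum to $1$, and $c_0\ge1$. Hence

$$
S:=\sum c_i^+\le\sum|c_i|=T_k(1+8\Delta/s)\le e^{2a}\le\sqrt N .
$$

Let $\nu_0$ put mass $c_i^+/S$ on $u_i$. Let $\nu_1$ put mass $c_i^-/S$ on $u_i$ and mass $1/S$ on $\Delta$. These are probability measures with the same first $k$ moments. For $t\in[0,1]$ put

$$
\nu_t=(1-t)\nu_0+t\nu_1,\qquad Q(t)=\int\Phi\,d\nu_t^{\otimes N}.
$$

Under $\nu_t$ each coordinate is nonnegative with probability at least $1/S$. So the negative part of $\phi$ has mean at most $se^{-\sqrt N}\le\Delta/100$. At $t=S/N$, some coordinate equals $\Delta$ with probability at least $1-1/e$, and then $\phi\ge\Delta/2$ because $\Delta\le\sqrt n$. Thus $\delta\le\Delta/8$ implies

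$$
Q(0)\le0,\qquad Q(S/N)\ge\Delta/8,\qquad|Q|\le\Delta\text{ on }[0,1].\tag{13}
$$

**Step 3: $Q$ is nearly of degree $J$.** For an entire function $G$ of one variable, moment matching and Cauchy's estimates give

$$
\Big|\int G\,d(\nu_1-\nu_0)\Big|\le4^{-k}\max_{|z|=s}|G(z)|.
$$

The coefficient $Q_j$ of $t^j$ is a sum of $\binom Nj$ integrals. Each uses $\nu_1-\nu_0$ in $j$ coordinates and $\nu_0$ in the others. Apply the last inequality in each of those $j$ coordinates, and then (12) with $|y|\le s\sqrt j$. Since $s^2\le\Lambda$,

$$
|Q_j|\le(N4^{-k})^j\cdot3s(1+\sqrt j)\,e^{\tau s\sqrt j+s^2j}\le3s\,N^{-3j}e^{\tau s\sqrt j}.
$$

For $j>J$ this is at most $3sN^{-2j}$. So, for large $N$, the degree-$J$ truncation of $Q$ is within $\Delta/100$ of $Q$ on $[0,1]$. Markov's inequality bounds its derivative by $2.02\,J^2\Delta$. Now (13) gives

$$
\tfrac18-\tfrac1{50}\le2.02\,J^2S/N,
$$

which proves (11).

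**Step 4: choosing the parameters.** First take $a=1$ and $s=\min\{\sqrt\Lambda,\ c'N^{1/4}\Lambda/\tau\}$, with $c'$ small. Then $J\le1+c'^2\sqrt N$, so the conclusion of (11) fails. Hence

$$
\delta>\Delta/8\ge c\,\Lambda^{-3/2}\min\{1,N^{1/4}/\sqrt{\log n}\},
$$

which is the first lower bound.

If $N\ge(\log n)^{2+\kappa}$, take $s=\sqrt\Lambda$ and $a=\kappa\Lambda/(4(2+\kappa))$. Then

$$
J^2\le4\log^2n\le4N^{2/(2+\kappa)}=o(Ne^{-2a}),
$$

so the conclusion of (11) fails again. Hence $\delta>\Delta/8\ge c_\kappa\sqrt{\log N}$, which matches the upper bound in B.3. ∎
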